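\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Eeq}{\mathcal{E}_{\mathrm{eq}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Distributed Adaptive Control of an Aircraft DC Bus: A Short Proof of Local Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a series-hybrid-electric aircraft, several sources must hold one DC bus at its nominal voltage while dividing the propulsion load in fixed proportions. Syed, Machado, W\"urfel, Hanli and Schiffer designed a distributed adaptive controller for this task and proved local convergence under a gain condition involving bounds on the line inductances. This note gives a shorter proof of their theorem in the same setting: constant parameters, a current-plus-impedance load with nonzero nominal current, and a connected undirected communication graph. The proof keeps their Lyapunov function. It replaces their positivity argument and sign analysis with the fact that a real exponential bounded on the whole time axis is constant. It holds for all positive gains, uses no inductance bounds, and gives an explicit ellipsoid of admissible initial states. For the gains of their experiments, periodic solutions show that convergence is not global.
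\end{abstract}

\section{Introduction}

\subsection{Motivation}

The electric motor of a series-hybrid aircraft draws its power from a DC bus fed by generators and batteries. The motor needs a steady bus voltage, and each source should carry only its assigned share of the current. Both goals must be met through cables whose resistances and inductances are poorly known.

Syed \emph{et al.}~\cite{source} solve this problem with a distributed adaptive controller. Their main theorem \cite[Proposition~3]{source} assumes that the integrator gains satisfy
\begin{equation}\label{eq:oldgain}
T_{\varphi,i}>L_i^{\max}-L_i^{\min}\quad\text{for all } i,
\end{equation}
where $L_i^{\min}$ and $L_i^{\max}$ are known bounds on the $i$-th line inductance. It concludes that solutions starting near a desired equilibrium approach a set of equilibria at which both goals are met. The purpose of this note is to prove that theorem more simply.

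\subsection{Literature Review}

The consensus and integral terms of the controller originate in the DC microgrid schemes of Trip \emph{et al.}~\cite{trip} and of Nahata and Ferrari-Trecate~\cite{nahata}. Machado \emph{et al.}~\cite{machado} treat unknown resistances by adaptive back-stepping, and Syed, Machado and Schiffer~\cite{acc} do so for the aircraft network. According to \cite{source}, both adaptive designs need the exact inductances. For unknown inductances, the only earlier proof for this controller that we know of is the one in \cite{source}.

That proof applies LaSalle's invariance principle to a quadratic Lyapunov function. It first shrinks a sublevel set until all integrator states are positive and the inductance compensators lie in an auxiliary box built from \eqref{eq:oldgain}. On the invariant set, each integrator state is then an exponential in forward time. Negative resistance errors are excluded by boundedness. Positive ones are excluded separately, by inserting the exponentials into the current balance at the bus and using positivity.

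We take from \cite{source} the change of variables, the conserved quantity, the Lyapunov function with its dissipation identity, and the scalar equation \eqref{eq:scalar} below. The ingredient we add is classical: limit sets are also invariant in backward time \cite[Section~4.2]{khalil}. Backward boundedness has been used before to identify limit sets of adaptive systems, for instance by Delli Priscoli, Marconi and Isidori~\cite{dmi}.

\subsection{Contributions}

For the model of \cite{source}, under Assumption~\ref{ass} below, we obtain the following.

\begin{itemize}
\item \textbf{A proof without cases.} Backward invariance removes the positivity requirement, the two sign cases and the sum of exponentials. A single inequality replaces the auxiliary box. The only result quoted is LaSalle's principle.

\item \textbf{A stronger local statement.} Condition \eqref{eq:oldgain} is dropped, and the unspecified neighborhood becomes an explicit ellipsoid. Each solution starting there converges to a single equilibrium.

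\item \textbf{Necessity of a local statement.} For the experimental gains of \cite{source}, convergence is not global. We find the exact level of the Lyapunov function beyond which it can fail.
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:control} recalls the controller and contains the whole proof. Section~\ref{sec:example}, on which the proof does not depend, examines the experimental gains. Section~\ref{sec:concl} concludes.

\subsection{Notation}

We write $\one$ for the all-ones vector, $\mathbb{I}$ for the identity matrix, $\diag(a)$ for the diagonal matrix built from a vector $a$, and $\|a\|_M^2=a^\top Ma$. The $i$-th diagonal entry of a diagonal matrix $M$ is $M_i$. The subscripts $\tau$ and $\mathrm{dc}$ of \cite{source} are omitted.

\section{Model, Objectives and Solution Approach}\label{sec:model}

\subsection{Model of the Distribution System}

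Each of $n\ge2$ sources applies a voltage $u_i$ and sends a current $I_i$ through a resistive-inductive line to a bus with voltage $V$. The load draws the current $I_\ell+YV$. The dynamics are
\begin{equation}\label{eq:plant}
\begin{aligned}
L\dot I&=-V\one-RI+u,\\
C\dot V&=\one^\top I-I_\ell-YV,
\end{aligned}
\end{equation}
where $L$ and $R$ are diagonal. Let $V^*$ be the desired bus voltage.

\begin{assumption}\label{ass}
~
\begin{enumerate}
\item[(i)] The parameters $L_i,R_i,C,Y,I_\ell$ are positive constants.
\item[(ii)] The sources communicate over a connected undirected graph. Its Laplacian $\Lap$ is thus symmetric, with kernel spanned by $\one$.
\item[(iii)] The nominal load current $I_\ell+YV^*$ is nonzero.
\end{enumerate}
\end{assumption}

Item (iii) is automatic for $V^*\ge0$. The analysis in \cite{source} uses the stronger property $I_\ell+YV^*>0$; see also Remark~\ref{rem:full}.

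\subsection{Objectives}

Given a diagonal matrix $W$ of weights $w_i>0$, set
\begin{equation}\label{eq:Ibar}
\bar I=\alpha W^{-1}\one,\qquad
\alpha=\frac{I_\ell+YV^*}{\one^\top W^{-1}\one}\neq0.
\end{equation}
Then $w_i\bar I_i=w_j\bar I_j$ for all $i,j$.

\begin{objective}[Voltage regulation]\label{obj:V}
$V(t)\to V^*$ as $t\to\infty$.
\end{objective}

\begin{objective}[Current sharing]\label{obj:I}
$I(t)\to\bar I$ as $t\to\infty$.
\end{objective}

\subsection{Solution Approach}

We use LaSalle's principle in its textbook form \cite[Theorem~4.4]{khalil}.

\emph{Let $f$ be locally Lipschitz, let $\Omega$ be compact and positively invariant for $\dot x=f(x)$, and let $S$ be continuously differentiable with $\dot S\le0$ on $\Omega$. Then every solution starting in $\Omega$ approaches the largest invariant subset $\mathcal M$ of $\{x\in\Omega:\dot S(x)=0\}$.}

Here ``invariant'' means that the solution through each point of $\mathcal M$ exists and stays in $\mathcal M$ for all $t\in\mathbb R$. Such a solution is therefore bounded in both time directions.

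\section{Convergence of the Distributed Control Law}\label{sec:control}

\subsection{The Control Law}

Let $K,T_\varphi,T_\theta,T_r,T_\eta$ be diagonal positive-definite gains, and put $z=I-\varphi$. The controller of \cite{source} is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
T_\varphi\dot\varphi&=-(V-V^*)\one-W\Lap\theta,\\
T_\theta\dot\theta&=\Lap WI,\\
T_r\dot{\hat r}&=-\diag(I)z,\\
T_\eta\dot\eta&=-\diag(\dot\varphi)z,\\
u&=-Kz+\diag(I)\hat r+\diag(\dot\varphi)\eta\\
&\quad+V^*\one-W\Lap\theta.
\end{aligned}
\end{equation}
On a right-hand side, $\dot\varphi$ abbreviates the function of $V$ and $\theta$ given by the first line. The closed-loop vector field is thus polynomial.

\subsection{Closed-loop Dynamics}

Fix any $\beta'\in\mathbb R$. We use the state $x=(z,v,\tilde\varphi,\tilde\theta,\tilde r,\tilde\eta)$, where
\begin{gather*}
v=V-V^*,\qquad \tilde\varphi=\varphi-\bar I,\qquad \tilde\theta=\theta-\beta'\one,\\
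\tilde r=\hat r-R\one,\qquad \tilde\eta=\eta-L\one.
\end{gather*}
Substitute $u$ into $L\dot z=-V\one-RI+u-L\dot\varphi$, and collect $-v\one-W\Lap\theta$ as $T_\varphi\dot\varphi$. This gives the first equation below. The others follow from $\one^\top\bar I=I_\ell+YV^*$ and $\Lap W\bar I=\Lap\one=0$:
\begin{subequations}\label{eq:cl}
\begin{align}
L_i\dot z_i&=-K_iz_i+\tilde r_iI_i+(T_{\varphi,i}+\tilde\eta_i)\dot\varphi_i,\label{eq:z}\\
C\dot v&=\one^\top(z+\tilde\varphi)-Yv,\label{eq:v}\\
T_\varphi\dot\varphi&=-v\one-W\Lap\tilde\theta,\label{eq:phi}\\
T_\theta\dot\theta&=\Lap W(z+\tilde\varphi),\label{eq:theta}\\
T_{r,i}\dot{\tilde r}_i&=-I_iz_i,\label{eq:r}\\
T_{\eta,i}\dot{\tilde\eta}_i&=-\dot\varphi_iz_i.\label{eq:eta}
\end{align}
\end{subequations}
Since $\one^\top\Lap=0$, equation \eqref{eq:theta} conserves the weighted mean
\begin{equation}\label{eq:beta}
\beta=\frac{\one^\top T_\theta\theta}{\one^\top T_\theta\one}.
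\end{equation}

\subsection{Closed-loop Equilibria}

With $\beta$ fixed by the initial state, the target set of \cite{source} is
\[
\Eeq=\{x:\ z=\tilde\varphi=\tilde r=0,\ v=0,\ \theta=\beta\one\},
\]
in which $\eta$ is free. Every right-hand side of \eqref{eq:cl} vanishes on $\Eeq$, and there $V=V^*$ and $I=\bar I$. The desired equilibrium of \cite[Proposition~3]{source} is $x=0$.

\subsection{Stability and Convergence Analysis}

Define $S$ by
\begin{equation}\label{eq:S}
\begin{aligned}
2S(x)&=\|z\|_L^2+Cv^2+\|\tilde\varphi\|_{T_\varphi}^2\\
&\quad+\|\tilde\theta\|_{T_\theta}^2+\|\tilde r\|_{T_r}^2+\|\tilde\eta\|_{T_\eta}^2.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass} hold, with arbitrary positive gains and arbitrary $\beta'\in\mathbb R$. Then $x=0$ is a stable equilibrium of \eqref{eq:cl}, and every solution with
\begin{equation}\label{eq:kappa}
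S(x(0))<\kappa:=\tfrac12\min_i T_{\eta,i}T_{\varphi,i}^2
\end{equation}
converges to $\Eeq$. In particular, it meets Objectives~\ref{obj:V} and~\ref{obj:I}, and $\hat r_i(t)\to R_i$ for all $i$.
\end{proposition}

\begin{IEEEproof}
Equations \eqref{eq:z}, \eqref{eq:r} and \eqref{eq:eta} give
\[
z^\top L\dot z+\tilde r^\top T_r\dot{\tilde r}+\tilde\eta^\top T_\eta\dot{\tilde\eta}
=-\|z\|_K^2+z^\top T_\varphi\dot\varphi,
\]
while \eqref{eq:v}--\eqref{eq:theta} and $\Lap=\Lap^\top$ give
\[
Cv\dot v+\tilde\theta^\top T_\theta\dot\theta
=-Yv^2-(z+\tilde\varphi)^\top T_\varphi\dot\varphi.
\]
Adding both to $\tilde\varphi^\top T_\varphi\dot\varphi$ yields
\[
\dot S=-\|z\|_K^2-Yv^2\le0.
\]
Hence $x=0$ is stable. Moreover, the states with $S\le S(x(0))$ and the same $\beta$ as $x(0)$ form a compact, positively invariant set $\Omega$. By LaSalle's principle, it suffices to show that a solution which stays in $\Omega$ for all $t\in\mathbb R$, with $z\equiv0$ and $v\equiv0$, lies in $\Eeq$.

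Along such a solution $I=\varphi$, and $\tilde r,\tilde\eta$ are constant by \eqref{eq:r} and \eqref{eq:eta}. So \eqref{eq:z} becomes the constant-coefficient equation
\begin{equation}\label{eq:scalar}
(T_{\varphi,i}+\tilde\eta_i)\,\dot\varphi_i=-\tilde r_i\,\varphi_i.
\end{equation}
Its leading coefficient is positive, because $\frac12T_{\eta,i}\tilde\eta_i^2\le S<\kappa$ gives $|\tilde\eta_i|<T_{\varphi,i}$. Thus $\varphi_i(t)=\varphi_i(0)e^{\lambda_it}$ with $\lambda_i$ real. \emph{Being bounded on all of $\mathbb R$, this function is constant.}

Now \eqref{eq:phi} gives $\Lap\theta=0$, so $\theta\equiv\beta\one$ by \eqref{eq:beta}. Then \eqref{eq:theta} gives $\tilde\varphi=cW^{-1}\one$ for some $c\in\mathbb R$, and \eqref{eq:v} gives $c=0$. Finally, \eqref{eq:scalar} reads $\tilde r_i\bar I_i=0$, so $\tilde r=0$ by \eqref{eq:Ibar}.
\end{IEEEproof}

\begin{remark}\label{rem:full}
The set \eqref{eq:kappa} is a neighborhood of $x=0$ whether or not \eqref{eq:oldgain} holds. Proposition~\ref{prop:main} therefore contains \cite[Proposition~3]{source}. Nothing is lost through Assumption~\ref{ass}(iii), since the conclusion is false without it. Indeed, if $\bar I=0$, every state whose only nonzero component is $\tilde r$ is an equilibrium outside $\Eeq$.
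\end{remark}

The proof in \cite{source} also asserts convergence to one point of $\Eeq$. LaSalle's principle gives only convergence to the set, so we supply the remaining step.

\begin{corollary}
Under the hypotheses of Proposition~\ref{prop:main}, each solution satisfying \eqref{eq:kappa} converges to a single point of $\Eeq$.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:z}, \eqref{eq:r} and \eqref{eq:eta}, the nonnegative function
\[
L_iz_i^2+T_{r,i}\tilde r_i^2+T_{\eta,i}(T_{\varphi,i}+\tilde\eta_i)^2
\]
has derivative $-2K_iz_i^2$, so it has a limit. Since $z_i,\tilde r_i\to0$ and $T_{\varphi,i}+\tilde\eta_i>0$, the state $\eta_i$ has a limit too.
\end{IEEEproof}

\section{Results for the Experimental Gains}\label{sec:example}

The experiments of \cite{source} use three sources communicating along the path $1$--$2$--$3$, with
\begin{equation}\label{eq:tuning}
\begin{gathered}
W=T_\varphi=T_\theta=\mathbb I,\qquad K=2\,\mathbb I,\\
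T_r=10\,\mathbb I,\qquad T_\eta=10^6\,\mathbb I.
\end{gathered}
\end{equation}
Here $\kappa=5\cdot10^5$. The next result shows that this level can be doubled, but raised no further.

\begin{proposition}
Let Assumption~\ref{ass} hold. For all positive gains, Proposition~\ref{prop:main} remains true with $\kappa$ replaced by
\[
\kappa_2=\tfrac12\min_{i\ne j}\big(T_{\eta,i}T_{\varphi,i}^2+T_{\eta,j}T_{\varphi,j}^2\big).
\]
For the three-source path with gains \eqref{eq:tuning}, every level of $S$ above $\kappa_2=10^6$ contains a periodic solution that violates Objective~\ref{obj:I}.
\end{proposition}

\begin{IEEEproof}
If $S<\kappa_2$, the leading coefficient in \eqref{eq:scalar} vanishes for at most one index. All other $\varphi_i$ are constant as before. So is the remaining one, because \eqref{eq:v} gives $\one^\top\tilde\varphi=0$. The rest of the proof is unchanged.

For the second claim, let $q=(1,0,-1)^\top$, so that $\Lap q=q$ and $\one^\top q=0$. For $\varepsilon>0$, set
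\begin{gather*}
z=\tilde r=0,\qquad v=0,\qquad \tilde\eta=(-1,0,-1)^\top,\\
\tilde\varphi=\varepsilon q\cos t,\qquad \tilde\theta=\varepsilon q\sin t.
\end{gather*}
Equation \eqref{eq:z} holds because $T_{\varphi,i}+\tilde\eta_i=0$ for $i=1,3$ and $\dot\varphi_2=0$. The other equations in \eqref{eq:cl} hold by substitution. Along this solution $S=10^6+\varepsilon^2$, and $I=\bar I+\varepsilon q\cos t$ has no limit.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

The local convergence theorem of \cite{source} follows from one dissipation identity and the fact that a real exponential bounded on $\mathbb R$ is constant. Under Assumption~\ref{ass}, it holds for all positive gains and on an explicit ellipsoid, and in general it cannot be made global. Like the original theorem, these results concern the model \eqref{eq:plant}, which omits converter dynamics and communication delays.

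\end{document}
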